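# Within a Factor 1+ε of the Bayes Error: Efficient Prediction for the Least-Squares Surrogate of Mean Average Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

Ramaswamy, Agarwal and Tewari constructed a convex calibrated least-squares surrogate for every low-rank loss. For the mean average precision (MAP) loss $1-\mathrm{AP}$ on $r$ documents, its exact prediction mapping is NP-hard to evaluate, and their efficient replacement is guaranteed only under a noise condition. For the same surrogate and every $\varepsilon\in(0,1/2]$, we give a deterministic prediction mapping computable in time $2^{O(\varepsilon^{-1}\log^4(1/\varepsilon))}$ times a fixed polynomial in the input size. Under every distribution, its error is at most $1+\varepsilon$ times the Bayes error, plus a term that vanishes with the surrogate regret. Under their noise condition it remains exactly calibrated. We also show that their efficient mapping can lose a factor $\Omega(\log r)$. Assuming the Exponential Time Hypothesis, the exponent in our running time is optimal up to polylogarithmic factors.

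## 1 Introduction

A surrogate learning method has two steps: it minimizes a convex loss, and it converts the learned scores into a prediction. Calibration guarantees that the two steps together are consistent [2]. In subset ranking there are $r!$ possible predictions, so the second step can be intractable even when the first is easy.

Mean average precision is a central example. It has no convex calibrated surrogate that predicts by sorting one score per document [3], and every convex calibrated surrogate for it has dimension $\Omega(r^2)$ [4]. The low-rank theorem of Ramaswamy, Agarwal and Tewari [1, Theorem 3] gives a least-squares surrogate of dimension $r(r+1)/2$. Regret bounds and learning rates for this construction were obtained in [5, 6]. They require the exact solution of a quadratic assignment problem at prediction time. The NP-hardness of that problem was conjectured in [1] and established in the recent preprint [7]. The efficient alternative, [1, Theorem 4], sorts $r$ of the learned scores, and applies only to distributions that satisfy a noise condition.

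We extend the latter theorem with a guarantee for all distributions. The surrogate is unchanged, and exact calibration under the noise condition is preserved. For every fixed $\varepsilon$, prediction takes polynomial time and the limiting error is at most $1+\varepsilon$ times the Bayes error. To our knowledge, this is the first approximation scheme relative to the Bayes error for this loss. Since the loss is at most one, it also gives additive error $\varepsilon$. The relative guarantee is stronger, because it stays informative when the Bayes error is far below $\varepsilon$.

Several ingredients come from earlier work. Additive schemes that guess a linearization of a quadratic objective were developed for dense arrangement problems [8] and for positive semidefinite matrices [9]. Kenyon-Mathieu and Schudy [10] refined a constant-factor solution into a relative approximation scheme for feedback arc set in tournaments. Our initial assignment problem plays the role of Spearman's footrule [11]. We also use conditioning on the number of relevant labels [12], a Lovász–Schrijver moment relaxation [13], Maurey's sampling argument [14, 15], and shifted grids [16]. The new work lies in charging every error to the optimal loss, across all scales of the reciprocal-rank discount.

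Section 2 gives background. Section 3 states and derives the main result, and Section 4 gives lower bounds. The longer proofs are in the appendix.

## 2 Preliminaries and Background

**Setup.** Let $r\ge2$, $\mathcal Y=\{0,1\}^r\setminus\{0\}$, $|y|=\sum_i y_i$ and $H_r=\sum_{k\le r}1/k$. A ranking $\sigma\in S_r$ puts document $i$ at position $\sigma(i)$. The MAP loss and its surrogate on $\mathbb R^{r(r+1)/2}$ are

$$\ell(y,\sigma)=1-\frac1{|y|}\sum_{i\ge j}\frac{y_iy_j}{\max(\sigma(i),\sigma(j))},\qquad \psi(y,u)=\sum_{i\ge j}\Big(u_{ij}-\frac{y_iy_j}{|y|}\Big)^2 .$$

Put $\beta_{ij}(\sigma)=1/\max(\sigma(i),\sigma(j))$ for $i\ge j$, and $\ell_u(\sigma)=1-u^\top\beta(\sigma)$. For a distribution $p$ on $\mathcal Y$, let $u^p_{ij}=\mathbf E_p[Y_iY_j/|Y|]$. The expected loss of $\sigma$ is then $\ell_{u^p}(\sigma)$, and we denote its minimum by $\ell^*_p$. The surrogate regret of $u$ is $\|u-u^p\|_2^2$.

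For a distribution on instances and labels, $\mathrm{er}^\ell$ and $\mathrm{er}^\psi$ denote expected losses. Their infima over measurable predictors are $\mathrm{er}^{\ell,*}$ and $\mathrm{er}^{\psi,*}$.

**Calibration.** Let $\mathrm{pred}$ map scores to rankings. For this surrogate, $(\psi,\mathrm{pred})$ is *$(\ell,\mathcal P)$-calibrated* exactly when, for each $p\in\mathcal P$, the ranking $\mathrm{pred}(u)$ is optimal for $p$ for all $u$ in a neighborhood of $u^p$.

Let $\mathrm{pred}^*(u)$ minimize $\ell_u$, and let $\mathrm{pred}_{\rm sort}(u)$ sort the documents by decreasing $u_{ii}$. The set $\mathcal P_{\rm reinforce}$ consists of those $p$ for which

$$u^p_{ii}\ge u^p_{jj}\ \Longrightarrow\ u^p_{ii}\ge u^p_{jj}+\sum_{\gamma\ne i,j}(u^p_{j\gamma}-u^p_{i\gamma})_+ .$$

**Theorem 1** ([1, Theorems 3 and 4])**.** *The pair $(\psi,\mathrm{pred}^*)$ is calibrated for all distributions. The pair $(\psi,\mathrm{pred}_{\rm sort})$ is $(\ell,\mathcal P_{\rm reinforce})$-calibrated.*

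## 3 Efficient Prediction for Mean Average Precision

**Theorem 2.** *For every $\varepsilon\in(0,1/2]$ there is a mapping $\mathrm{pred}_\varepsilon$ with the following properties.*

1. *On rational $u$, it is computable deterministically in time $2^{O(\varepsilon^{-1}\log^4(1/\varepsilon))}$ times a fixed polynomial in $r$ and the bit length of $u$.*
2. *For every $p$ and $u$,*
$$\ell_{u^p}(\mathrm{pred}_\varepsilon(u))\le(1+\varepsilon)\,\ell^*_p+4\sqrt{2H_r}\,\|u-u^p\|_2 .$$
*Consequently, for every distribution on instances and labels and every measurable score function $f$,*
$$\mathrm{er}^\ell[\mathrm{pred}_\varepsilon\circ f]\le(1+\varepsilon)\,\mathrm{er}^{\ell,*}+4\sqrt{2H_r\big(\mathrm{er}^\psi[f]-\mathrm{er}^{\psi,*}\big)} .$$
3. *The pair $(\psi,\mathrm{pred}_\varepsilon)$ is $(\ell,\mathcal P_{\rm reinforce})$-calibrated.*

The mapping first fits a tractable substitute for a label distribution to $u$. Let $\mathcal A$ be the space of functions on $\mathcal Y$ that are affine on each slice $\{|y|=n\}$. Let $\mathcal Q$ be the span of all products of two members of $\mathcal A$.

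**Definition 3.** A *pseudo-measure* is a linear functional $\tilde{\mathbf E}$ on $\mathcal Q$ such that

- $\tilde{\mathbf E}[\,|y|\,]=1$;
- $\tilde{\mathbf E}[F^2]\ge0$ for all $F\in\mathcal A$;
- $\tilde{\mathbf E}[FF']\ge0$ for all nonnegative $F,F'\in\mathcal A$.

Every $p$ gives a pseudo-measure, $F\mapsto\mathbf E_p[F(Y)/|Y|]$. We will repeatedly use the following consequence of the definition: a pointwise inequality between members of $\mathcal A$, multiplied by a nonnegative member of $\mathcal A$, is preserved by $\tilde{\mathbf E}$.

**Theorem 4.** *Given a rational pseudo-measure, put $\Lambda(\sigma)=\tilde{\mathbf E}[\,|y|\,\ell(y,\sigma)]$. A ranking with $\Lambda(\sigma)\le(1+\varepsilon)\min\Lambda$ can be found deterministically in time $2^{O(\varepsilon^{-1}\log^4(1/\varepsilon))}$ times a fixed polynomial in the input size.*

The proof is in the appendix. It writes $\Lambda$ as a linear assignment cost minus a squared norm. The linear cost alone gives a 2-approximation. Around that solution, the squared norm is linearized by sampling, and dynamic programming chooses the best linearization.

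*Proof of Theorem 2.* We first check that one can optimize over pseudo-measures. The functions $\mathbf 1(|y|=n)y_iy_j$ span $\mathcal Q$. A basis can be computed from their Gram matrix under the uniform measures on the slices, and every pseudo-measure gives each of them a value in $[0,1]$.

The convex hull of a slice is $\{y\in[0,1]^r:\sum_i y_i=n\}$. By Farkas' lemma, every nonnegative affine function on it is a nonnegative combination of the $y_i$ and the $1-y_i$. Definition 3 is therefore a bounded semidefinite system of polynomial size. The uniform measures on the slices give an explicit relative interior point. Hence the ellipsoid method [17] finds, in time polynomial in the input size and $\log(1/\gamma)$, a rational pseudo-measure whose moments $\bar u_{ij}=\tilde{\mathbf E}[y_iy_j]$ minimize $\|\bar u-u\|_2$ to within $\gamma$. For this pseudo-measure, $\Lambda=\ell_{\bar u}$.

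Let $u$ be rational with common denominator $Q$. Put $\gamma_0=1/(Q\,r!)$ and $\gamma=\gamma_0/(4r)$. Apply Theorem 4 with accuracy $\varepsilon/2$ to obtain $\sigma_1$. Let $\mathrm{pred}_\varepsilon(u)$ be whichever of $\sigma_1$ and $\mathrm{pred}_{\rm sort}(u)$ has smaller $\ell_u$. This proves part 1. For non-rational $u$, set $\mathrm{pred}_\varepsilon(u)=\mathrm{pred}^*(u)$.

For part 2, put $d=\|u-u^p\|_2$ and $\kappa=\sqrt{2H_r}\le r$. The vectors $\beta(\sigma)$ are nonnegative and have squared norm $H_r$, so their norms and mutual distances are at most $\kappa$. Let $g=\ell_u(\mathrm{pred}_\varepsilon(u))-\min\ell_u$. For rational $u$ we have $\|\bar u-u\|_2\le d+\gamma$, and so

$$g\le\frac\varepsilon2\big(\ell_p^*+\kappa(2d+\gamma)\big)+\kappa(d+\gamma)\le\frac\varepsilon2\ell^*_p+\frac32\kappa d+\frac{\gamma_0}2 .$$

Either $g=0$ or $g\ge\gamma_0$. In both cases $g\le\varepsilon\ell_p^*+3\kappa d$. For non-rational $u$ we have $g=0$. The regret under $p$ is at most $g+\kappa d$, which gives the first inequality. Integration and Jensen's inequality give the second.

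For part 3, let $p\in\mathcal P_{\rm reinforce}$ and let $u$ be sufficiently close to $u^p$. By Theorem 1, $\mathrm{pred}_{\rm sort}(u)$ is optimal for $p$. By continuity, every ranking that is not optimal for $p$ has strictly larger $\ell_u$ than every ranking that is. Thus $\mathrm{pred}_\varepsilon(u)$ is optimal for $p$. ∎

## 4 Lower Bounds for Mean Average Precision

Sorting admits no constant-factor guarantee, even when the scores are learned exactly.

**Proposition 5.** *For every mapping that depends only on $(u_{11},\dots,u_{rr})$, there is a $p$ with $\ell_p^*>0$ and $\ell_{u^p}(\mathrm{pred}(u^p))\ge(H_r-1)\ell_p^*$.*

*Proof.* Fix a document $i$. With probability $1/r$ let only $i$ be relevant, and otherwise let exactly the other documents be relevant. All diagonal moments equal $1/r$, so the predicted ranking does not depend on $i$. Choose $i$ to be its first document. The expected loss is then $(H_r-1)/r$. Placing $i$ last gives loss $(1-1/r)/r$, and no ranking has zero loss on both labels. ∎

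The next theorem, proved in the appendix, shows that the dependence on $\varepsilon$ in Theorem 2 is nearly optimal.

**Theorem 6.** *Consider algorithms that, given $\varepsilon$ and a rational $u^p$, return a ranking of expected loss at most $(1+\varepsilon)\ell_p^*$. Under the Exponential Time Hypothesis (ETH), there is a constant $v$ such that none runs in time $2^{O(\varepsilon^{-1}/\log^v(1/\varepsilon))}$ times a fixed polynomial. Under Gap-ETH, none runs in time $2^{o(1/\varepsilon)}$ times a fixed polynomial.*

## 5 Conclusion

The least-squares surrogate for MAP supports polynomial-time prediction within any fixed factor $1+\varepsilon$ of the Bayes error, with no noise condition. The guarantee is relative to the loss $1-\mathrm{AP}$, and we claim exact calibration only on $\mathcal P_{\rm reinforce}$. The constants in the scheme are large. Finding a practical version, and removing the logarithmic factors from the exponent, remain open.

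## Appendix

### Proof of Theorem 4

It suffices to obtain a factor $1+O(\varepsilon)$ when $\varepsilon$ is a sufficiently small power of $1/2$. All constants in $O(\cdot)$ and $\lesssim$ are absolute. Set

$$K=\varepsilon^{-4},\qquad\lambda=\log_2K,\qquad\eta=\varepsilon/\lambda,\qquad\Lambda^*=\min\Lambda .$$

Number the documents so that $w_i=\tilde{\mathbf E}[y_i]$ is nonincreasing. Write $n=|y|$. Sums over $k$ run over $1\le k<r$, and

$$c_k=\frac1{k(k+1)},\qquad b_k=\min(k,n),\qquad e_k=\mathbf 1(k<n).$$

For sequences $z=(z_k)$ in $\mathcal A$, define $\langle z,z'\rangle=\sum_kc_k\tilde{\mathbf E}[z_kz'_k]$. This form is positive semidefinite, and $\|\cdot\|$ denotes its seminorm.

**The loss as a linear cost minus a square.** A *schedule* is any $t\in[r]^r$. Rankings are the schedules with distinct entries. Define

$$g_{ik}(s)=(1-e_k)y_i+\mathbf 1(s\le k)(e_k-y_i).$$

This equals $1-y_i$ if $s\le k<n$, equals $y_i$ if $n\le k<s$, and is zero otherwise. Put

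$$q_k(t)=\sum_ig_{ik}(t_i),\qquad f_i(s)=\sum_kc_k\tilde{\mathbf E}\big[(b_k+\tfrac12)g_{ik}(s)\big],\qquad L(t)=\sum_if_i(t_i).$$

For a ranking $\sigma$, let $a_k=\sum_{\sigma(i)\le k}y_i$. Then $q_k(\sigma)=b_k-a_k\in[0,b_k]$. Summation by parts gives

$$n\,\ell(y,\sigma)=\tfrac12\sum_kc_k\big(b_k(b_k+1)-a_k(a_k+1)\big).\tag{1}$$

Substituting $a_k=b_k-q_k$ and using $\tilde{\mathbf E}[q_k(b_k-q_k)]\ge0$, we obtain

$$\Lambda(\sigma)=L(\sigma)-\tfrac12\|q(\sigma)\|^2,\qquad\tfrac12L(\sigma)\le\Lambda(\sigma)\le L(\sigma).\tag{2}$$

Since $c_k(k+\frac12)\ge\ln(1+1/k)$ and the $c_k$ telescope, we also have

$$f_i(s)\ge\tilde{\mathbf E}\big[(1-y_i)(\ln(n/s))_++y_i(1-n/s)_+\big].\tag{3}$$

**A reference ranking.** Compute a ranking $\pi$ minimizing $L$, by linear assignment. Put $\alpha_i=f_i(\pi(i))$. By (2), $\sum_i\alpha_i=L(\pi)\le2\Lambda^*$.

Let $\rho(i)$ be the smaller of $\pi(i)$ and the rank of $i$ in decreasing order of $\alpha$, with ties broken arbitrarily. For $0\le j\le\log_2r$, define a *block* and its *window* by

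$$B_j=\{i:2^j\le\rho(i)<2^{j+1}\},\qquad R_j=[\,2^j/(2K),\ 2^jK\,].$$

We have $|B_0\cup\dots\cup B_j|\le2^{j+2}$. Hence at most $4k/K$ documents have a window that ends before $k$.

Call a schedule $t$ *admissible* if $t_i\ge2^j/(2K)$ whenever $i\in B_j$. Call it *balanced* if $\nu_k(t)=|\{i:t_i\le k\}|-k$ satisfies $|\nu_k(t)|\le2\eta k$ for all $k$. Define

$$P(t)=\sum_kc_k(k+\tfrac12)\,\nu_k(t)\,\big(w_k-\tilde{\mathbf E}[e_k]\big),\qquad D(t)=\sum_i|w_i-w_{t_i}|,$$

$$G(t)=L(t)+P(t)-\tfrac12\|q(t)\|^2 .$$

On rankings, $P=0$ and $G=\Lambda$. The terms $P$ and $D$ will pay for converting a balanced schedule into a ranking.

Let $\Delta_i(s)$ be the sequence with coordinates $\Delta_{ik}(s)=g_{ik}(s)-g_{ik}(\pi(i))$. Let $\Delta'_i(s)$ agree with it on the window of $i$ and vanish elsewhere. Put

$$\Delta(t)=\sum_i\Delta_i(t_i)=q(t)-q(\pi),\qquad\Delta'(t)=\sum_i\Delta'_i(t_i).$$

If $t$ is admissible, $\Delta_i(t_i)$ vanishes to the left of the window of $i$. If $t$ is also balanced, Lemma 8 below, with $x=3$ and $x=4/K$ respectively, gives

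$$\|\Delta(t)\|^2\lesssim L(t)+\Lambda^*,\qquad\|\Delta(t)-\Delta'(t)\|^2\lesssim\varepsilon^2(L(t)+\Lambda^*).$$

Consequently,

$$\big|\,\|\Delta(t)\|^2-\|\Delta'(t)\|^2\big|\lesssim\varepsilon(L(t)+\Lambda^*).\tag{4}$$

**The algorithm.** For $0<x<1$, the *$x$-grid* is obtained by starting at $1$ and repeatedly passing from $k$ to $\min(r,k+\max(1,\lfloor xk\rfloor))$. Each window contains $O(\lambda/x)$ of its points.

Lemma 10 constructs $O(r^2)$ families of lists $(\mathcal L_j)_j$, where the members of $\mathcal L_j$ are sequences supported on $R_j$. We try every family. A *guess* for block $j$ consists of

- a sequence $z^j\in\mathcal L_j$;
- for each point $k\in R_j$ of the $\eta$-grid, a multiple $N_{jk}$ of $2^j/K^2$ in $[0,2^{j+2}]$.

There are $2^{O(\lambda^3/\varepsilon)}$ guesses per block. A collection of guesses is *consistent* if $|\sum_{j:k\in R_j}N_{jk}-k|\le8k/K$ at every point $k$ of the $\eta$-grid. An admissible schedule *fits* the guesses if, for every guessed number,

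$$N_{jk}\le|\{i\in B_j:t_i\le k\}|\le N_{jk}+2^j/K^2 .$$

Put $z=\sum_jz^j$. For a sufficiently large absolute constant $C$, define

$$\begin{aligned}\Gamma(t,z)={}&L(t)+P(t)-\tfrac12\|q(\pi)\|^2-\langle q(\pi),\Delta(t)\rangle\\&-\langle z,\Delta'(t)\rangle+\tfrac12\|z\|^2+C\big(\varepsilon L(t)+\eta D(t)\big).\end{aligned}$$

The algorithm minimizes $\Gamma$ over all families, consistent guesses and fitting schedules. It returns a ranking $\sigma_t$ that sorts the documents by increasing $t_i$.

**Running time.** For fixed $z$, the objective is a constant plus a sum of functions of the individual $t_i$. Given the guesses, each block is therefore a separate minimum-cost flow problem. Each document sends one unit to its chosen position, and the units then follow the path $1\to2\to\dots\to r\to\text{sink}$. The fitting conditions, rounded inward to integers, bound the flows on this path.

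Windows $R_j$ and $R_l$ meet only if $|j-l|\le2\lambda+1$. Thus each block optimum, each nonzero term $\langle z^j,z^l\rangle$, and each consistency condition involves the guesses of $O(\lambda)$ consecutive blocks. Dynamic programming over $j$, remembering that many guesses, finds the exact minimum. It takes time $2^{O(\lambda^4/\varepsilon)}$ times a fixed polynomial, using only rational arithmetic.

**Accuracy.** For a fitting schedule and a grid point $k$,

$$0\le|\{i:t_i\le k\}|-\sum_{j:k\in R_j}N_{jk}\le8k/K .$$

Indeed, rounding contributes at most $\sum_{2^j\le2Kk}2^j/K^2\le4k/K$. Windows ending before $k$ contribute at most $4k/K$, and windows starting after $k$ contribute nothing.

This has two consequences. First, every admissible ranking fits some consistent guesses, obtained by rounding its counts down. Second, a schedule fitting consistent guesses has $|\nu_k|\le16k/K$ on the grid. By monotonicity of the counts, it has $|\nu_k|\le\eta k+32k/K\le2\eta k$ everywhere, so it is balanced.

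Expanding the squares gives

$$\Gamma(t,z)=G(t)+\tfrac12\big(\|\Delta(t)\|^2-\|\Delta'(t)\|^2\big)+\tfrac12\|z-\Delta'(t)\|^2+C\big(\varepsilon L(t)+\eta D(t)\big).\tag{5}$$

Take the ranking $\sigma^\circ$ of Lemma 7 and the sequence $z$ that Lemma 10 supplies for it. By (2), (4) and (5), we have $\Gamma(\sigma^\circ,z)\le(1+O(\varepsilon))\Lambda^*$.

Now let $(t,z)$ be the minimizer found by the algorithm. For $C$ large enough, Lemma 9 together with (4) and (5) gives

$$(1-O(\eta))\,\Lambda(\sigma_t)\le\Gamma(t,z)+O(\varepsilon)\Lambda^*\le(1+O(\varepsilon))\Lambda^* .$$

This proves the theorem. ∎

It remains to establish the four lemmas.

**Lemma 7.** *There is an admissible ranking $\sigma^\circ$ with $\Lambda(\sigma^\circ)\le(1+O(\varepsilon))\Lambda^*$ and $D(\sigma^\circ)\lesssim\lambda\Lambda^*$.*

*Proof.* **Step 1: removing large promotions.** Let $\alpha_{(m)}$ be the $m$-th largest $\alpha_i$. Start with an optimal ranking and visit the positions $s=1,2,\dots$ in order.

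Suppose the document $i$ at position $s$ has $\rho(i)>Ks$. Among the $Ks/4$ documents with $\pi(j)\le Ks/4$, some $j$ is currently after position $s$ and is not among the first $Ks/8$ in order of $\alpha$. Swap $i$ and $j$. Both $\alpha_i$ and $\alpha_j$ are at most $\alpha_{(Ks/8)}$.

By (1), each affected $k\ge s$ adds $c_k\tilde{\mathbf E}[(a'_k+1)(y_i-y_j)]$ to $\Lambda$. Here $a'_k\le b_k$ counts the other relevant documents among the first $k$. Note that

$$\sum_{k\ge s}c_k(b_k+1)\le3+(\ln(n/s))_+ .$$

We bound $(a'_k+1)(y_i-y_j)$ on each slice.

- If $n\le Ks/2$, use the bound $(b_k+1)y_i$. The total coefficient of $y_i$ is $O(\lambda)$, while $1-n/\pi(i)\ge1/2$.
- If $n>Ks/2$, use the bound $(b_k+1)(1-y_j)$. The total coefficient is $O(\lambda\ln(n/\pi(j)))$, because $n/\pi(j)\ge4n/(Ks)\ge2$.

By (3), the swap costs $O(\lambda(\alpha_i+\alpha_j))$. All swaps together cost at most

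$$O(\lambda)\sum_s\alpha_{(Ks/8)}\lesssim\lambda\Lambda^*/K\lesssim\varepsilon\Lambda^* .$$

The resulting ranking $\sigma$ satisfies $\sigma(i)\ge\rho(i)/K$ for all $i$.

**Step 2: short inversions have little weight.** Put $W_{ij}=\tilde{\mathbf E}[y_i(1-y_j)]\ge0$. Then

$$\Lambda(\sigma)=\sum_{\sigma(j)<\sigma(i)}\frac{W_{ij}}{\sigma(i)},\qquad W_{ij}-W_{ji}=w_i-w_j .$$

Call $(i,j)$ an *inversion* if $i<j$ and $\sigma(i)>\sigma(j)$. Its *weight* is $(w_i-w_j)/\sigma(i)$ and its *length* is $1-\sigma(j)/\sigma(i)$.

For $\delta\in[\varepsilon,1]$, divide the positions into pieces by cutting the axis of $\ln k$ at a uniformly shifted lattice of spacing $\delta$. Obtain $\sigma_\delta$ from $\sigma$ by sorting each piece by document number. Positions change by a factor of at most $e^\delta$. If $I$ is the total weight of the inversions inside pieces, then

$$\Lambda^*\le\Lambda(\sigma_\delta)\le e^\delta(\Lambda(\sigma)-I).$$

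Hence $I\lesssim\delta\Lambda^*$ for every shift.

An inversion of length at most $\delta/4$ lies inside a piece with probability at least $1/2$. Also, the total weight of all inversions is at most $\Lambda(\sigma)$. For every $x\in[0,1]$, the inversions of length at most $x$ therefore have weight $O((x+\varepsilon)\Lambda^*)$. Summing over dyadic ranges of length gives

$$\sum_{\text{inversions }(i,j)}\frac{w_i-w_j}{\varepsilon\sigma(i)+\sigma(i)-\sigma(j)}\lesssim\lambda\Lambda^* .\tag{6}$$

**Step 3: bounding $D$.** For every shift, $\sigma_\varepsilon$ is admissible and has loss at most $(1+O(\varepsilon))\Lambda^*$. Moreover,

$$D(\sigma_\varepsilon)=2\sum_{\tau<r}(w_\tau-w_{\tau+1})m_\tau,\qquad m_\tau=|\{i\le\tau:\sigma_\varepsilon(i)>\tau\}| .$$

Fix $\tau$. Call the documents $i\le\tau$ heavy and the others light. Under $\sigma$, let $k_1>k_2>\cdots$ be the positions at most $\tau$ that hold light documents. Let $l_1<l_2<\cdots$ be the equally many positions after $\tau$ that hold heavy documents.

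Sorting the piece containing $\tau$ brings at least one heavy document across $\tau$ for each pair $(k_a,l_a)$ inside that piece. So $m_\tau$ is at most the number of these pairs that are split between pieces. Pair $a$ is split with probability at most

$$\min\Big(1,\frac{\ln(l_a/k_a)}\varepsilon\Big)\lesssim\frac{l_a-k_a}{\varepsilon l_a+l_a-k_a}.$$

Each document strictly between positions $k_a$ and $l_a$ forms a heavy–light inversion with one of the two endpoints. Together with the endpoint pair, this gives $l_a-k_a$ inversions. Each has denominator at most $\varepsilon l_a+l_a-k_a$ in (6), and each inversion arises for at most two values of $a$. Therefore

$$\mathbf E[m_\tau]\lesssim\sum_{\substack{\text{inversions }(i,j)\\ i\le\tau<j}}\frac1{\varepsilon\sigma(i)+\sigma(i)-\sigma(j)} .$$

Multiply by $w_\tau-w_{\tau+1}$, sum over $\tau$, and apply (6). This gives $\mathbf E[D(\sigma_\varepsilon)]\lesssim\lambda\Lambda^*$, so some shift provides $\sigma^\circ$. ∎

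**Lemma 8.** *Let $t$ be balanced. Put $s_i=\min(t_i,\pi(i))$ and*

$$V_i=\sum_kc_k\sqrt{s_ik}\;\tilde{\mathbf E}[\Delta_{ik}(t_i)^2].$$

*Then $V_i\lesssim f_i(t_i)+f_i(\pi(i))$. Furthermore, if $A_k\subseteq B\subseteq[r]$ and $|A_k|\le xk$ for all $k$, then $z_k=\sum_{i\in A_k}\Delta_{ik}(t_i)$ satisfies*

$$\|z\|^2\lesssim\sqrt x\,\sum_{i\in B}V_i .$$

*For arbitrary sets $A_k\subseteq B$, this bound holds with $x=3$.*

*Proof.* Put $T=\max(t_i,\pi(i))$. Then $\Delta_{ik}(t_i)^2$ equals $|e_k-y_i|$ for $s_i\le k<T$, and is zero otherwise.

The terms with $k<n$ contribute at most $f_i(s_i)$ to $V_i$. The terms with $k\ge n$ give $y_i$ a coefficient of at most

$$\sum_{\max(s_i,n)\le k<T}\sqrt{s_i}\,k^{-3/2}\lesssim\min\big(1,(T-n)_+/n\big)\le2(1-n/T)_+ .$$

By (3), they contribute $O(f_i(T))$. This proves the first claim.

At most $3k$ documents have $s_i\le k$, so the $m$-th smallest $s_i$ is at least $m/3$. Hence $\sum_{i\in A_k}s_i^{-1/2}\lesssim\sqrt{xk}$. The triangle and Cauchy–Schwarz inequalities give

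$$\tilde{\mathbf E}[z_k^2]\le\Big(\sum_{i\in A_k}s_i^{-1/2}\Big)\Big(\sum_{i\in A_k}s_i^{1/2}\,\tilde{\mathbf E}[\Delta_{ik}(t_i)^2]\Big).$$

Multiplying by $c_k$ and summing proves the second claim. The last claim follows because only documents with $s_i\le k$ contribute to $z_k$. ∎

**Lemma 9.** *If $t$ is balanced and $\sigma$ sorts the documents by increasing $t_i$, then*

$$\Lambda(\sigma)\le G(t)+O(\eta)\big(L(t)+D(t)+\Lambda(\sigma)\big).$$

*Proof.* Balance at $t_i-1$ and at $t_i$ gives $|\sigma(i)-t_i|\le2\eta t_i$. Put

$$\zeta_{ik}=\mathbf 1(\sigma(i)\le k)-\mathbf 1(t_i\le k),\qquad\delta_k=q_k(\sigma)-q_k(t)=\sum_i\zeta_{ik}(e_k-y_i).$$

Then $\sum_i\zeta_{ik}=-\nu_k(t)$. With $a_k=b_k-q_k(\sigma)$, expansion gives

$$\Lambda(\sigma)-G(t)=\sum_kc_k\tilde{\mathbf E}\big[(a_k+\tfrac12)\delta_k+\tfrac12\delta_k^2\big]-P(t).$$

Write $a_k+\frac12=(k+\frac12)-(k-a_k)$. By the definition of $P$, the right side equals

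$$\sum_{i,k}c_k(k+\tfrac12)\zeta_{ik}(w_k-w_i)+\sum_kc_k\tilde{\mathbf E}\big[-(k-a_k)\delta_k+\tfrac12\delta_k^2\big].\tag{7}$$

**The first sum.** Only values of $k$ between $t_i$ and $\sigma(i)$ occur. For each $i$, their coefficients total $O(\eta)$. Since $w$ is monotone, they satisfy $|w_k-w_i|\le|w_{t_i}-w_i|+|w_{\sigma(i)}-w_i|$. So the sum is $O(\eta)(D(t)+D(\sigma))$.

The sequence $(w_{\sigma(i)})_i$ is a rearrangement of $(w_i)_i$ ordered in the same way as $(w_{t_i})_i$. It is therefore a closest rearrangement to $(w_{t_i})_i$ in $\ell_1$ distance. Thus $\sum_i|w_{\sigma(i)}-w_{t_i}|\le D(t)$, and $D(\sigma)\le2D(t)$.

**The second sum.** The sets $\{i:\sigma(i)\le k\}$ and $\{i:t_i\le k\}$ are nested. Hence $\delta_k=\pm h_k$ on each slice, where

$$h_k=\sum_i|\zeta_{ik}|\,|e_k-y_i|\in\mathcal A,\qquad0\le h_k\le2\eta k,\qquad h_k\le q_k(\sigma)+q_k(t).$$

The $k$-th expectation in (7) is at most $\tilde{\mathbf E}[(k-a_k+h_k)h_k]$. On slices with $k\le2n$, we have

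$$k-a_k+h_k\le(k-n)_++2q_k(\sigma)+q_k(t),\qquad h_k\le4\eta b_k .$$

On the other slices, $k-a_k+h_k\le2k\le4(k-n)$. Therefore

$$\tilde{\mathbf E}[(k-a_k+h_k)h_k]\le4\,\tilde{\mathbf E}[(k-n)_+h_k]+8\eta\,\tilde{\mathbf E}\big[b_k(q_k(\sigma)+q_k(t))\big].$$

After multiplication by $c_k$ and summation, the last term contributes $O(\eta)(L(\sigma)+L(t))$.

For the other term, put $T_i=\max(t_i,\sigma(i))$. Document $i$ occurs in $h_k$ for at most $2\eta T_i$ values of $k$, all in $[T_i/2,T_i)$. Its contribution is thus $O(\eta)\tilde{\mathbf E}[y_i(1-n/T_i)_+]$, which is $O(\eta)f_i(T_i)$ by (3). Summing over $i$ and using $L(\sigma)\le2\Lambda(\sigma)$ completes the proof. ∎

**Lemma 10.** *In time $2^{O(\lambda^3/\varepsilon)}$ times a fixed polynomial, one can construct $O(r^2)$ families $(\mathcal L_j)_j$. Each $\mathcal L_j$ consists of $2^{O(\lambda^3/\varepsilon)}$ sequences supported on $R_j$. For every admissible ranking $t$, some family has members $z^j\in\mathcal L_j$ with*

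$$\Big\|\sum_jz^j-\Delta'(t)\Big\|^2\lesssim\varepsilon(L(t)+\Lambda^*).$$

*Proof.* Let $s_i$ and $V_i$ be as in Lemma 8. Then $V=\sum_iV_i\lesssim L(t)+\Lambda^*$.

**Rounding.** Move $t_i$ toward $\pi(i)$ until it first reaches either $\pi(i)$ or a point of the $(1/K)$-grid. Call the result $\hat t_i$. This only sets some coordinates of $\Delta_i(t_i)$ to zero. Since $t$ is a ranking, at most $k/K$ documents are affected at coordinate $k$. With $Y^j=\sum_{i\in B_j}\Delta'_i(\hat t_i)$, Lemma 8 gives

$$\Big\|\Delta'(t)-\sum_jY^j\Big\|^2\lesssim\varepsilon^2V,\qquad\|Y^j\|^2\lesssim\sum_{i\in B_j}V_i .\tag{8}$$

For each $i$, the sequence $\Delta'_i(\hat t_i)$ has only $O(K\lambda)$ possible values, because all positions beyond the same end of the window give the same value.

**Sampling.** Let $M$ be the least power of two that is at least $\lambda/\varepsilon$. Let $R$ be the least power of two that is at least $r$. The $R^2$ affine maps over the field with $R$ elements give pairwise independent variables $\chi_1,\dots,\chi_r$, each uniform on $\{1/R,\dots,R/R\}$. Each map will give one family.

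For $i\in B_j$, put

$$\theta_i=\min\big(1,\ M\,2^{-\lfloor\log_2\min(s_i,2^j)\rfloor}\big).$$

This is a multiple of $1/R$. Since $s_i\ge2^j/(2K)$, it takes one of $O(\lambda)$ known values, all at most $2KM/2^j$.

The *sample* of block $j$ is $\{i\in B_j:\chi_i\le\theta_i\}$. It is contained in the *pool* $\{i\in B_j:\chi_i\le2KM/2^j\}$, which does not depend on $t$.

The expected pool size is at most $8KM$. Each integer equals $s_i$ for at most two documents, so a harmonic sum bounds the expected sample size by $C'M\lambda$, for an absolute constant $C'\ge1$. Say that the block *fails* if either size exceeds twice its bound. By Chebyshev's inequality, this has probability $O(1/M)$.

The list $\mathcal L_j$ always contains zero. If the pool has size at most $16KM$, it also contains every sum $\sum_{i\in A}\Delta'_i(\hat t_i)/\theta_i$. Here $A$ ranges over subsets of the pool of size at most $2C'M\lambda$, and $\Delta'_i(\hat t_i)$ and $\theta_i$ range over their possible values. The list does not depend on $t$, and its size is $K^{O(M\lambda)}=2^{O(\lambda^3/\varepsilon)}$.

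If block $j$ does not fail, let $z^j$ be the sum over its actual sample. Otherwise let $z^j=0$. The sample sum is an unbiased estimate of $Y^j$. We also have $\theta_i^{-1}-1\le s_i/M$ and $s_i\|\Delta'_i(\hat t_i)\|^2\le V_i$. Pairwise independence and (8) therefore give

$$\mathbf E\|z^j-Y^j\|^2\le\sum_{i\in B_j}(\theta_i^{-1}-1)\|\Delta'_i(\hat t_i)\|^2+O(1/M)\|Y^j\|^2\lesssim\frac1M\sum_{i\in B_j}V_i .$$

Each coordinate lies in $O(\lambda)$ windows. Hence $\mathbf E\|\sum_j(z^j-Y^j)\|^2\lesssim\lambda V/M\le\varepsilon V$. Some affine map achieves this bound, and (8) finishes the proof. ∎

### Proof of Theorem 6

We use the following known consequence of sparsification [18] and the quasi-linear PCP theorem [19], through the standard reduction from bounded-occurrence gap 3SAT to vertex cover. Under ETH there are constants $d$, $v$ and $\gamma\in(0,1)$ for which the following task cannot be solved in time $2^{O(N/\log^vN)}$: given $\tau_0$ and an $N$-vertex graph of maximum degree $d$, distinguish vertex cover number $\tau\le\tau_0$ from $\tau\ge\tau_0+\gamma N$. Under Gap-ETH [20, 21], the same holds for time $2^{o(N)}$.

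Add $N'=\lceil d/\gamma\rceil N$ isolated edges to the graph. It now has $r=N+2N'=\Theta(N)$ vertices. Split its edge set $E$ greedily into $2d$ matchings, some possibly empty.

Draw a binary vector as follows. Choose a matching uniformly, and mark exactly one uniformly random endpoint of each of its edges. Mark every other vertex with probability $1/2$, making all choices independently. If $Q$ is the law of this vector, then $p(y)=2|y|Q(y)/r$ is a distribution on $\mathcal Y$, with

$$u^p_{ii}=\frac1r,\qquad u^p_{ij}=\frac1{2r}-\frac{\mathbf 1(ij\in E)}{4dr}\quad(i\ne j).$$

Put $\phi(k)=1/k-1/r$. Up to a known additive constant, the expected loss of $\sigma$ is $X(\sigma)/(4dr)$, where

$$X(\sigma)=\sum_{ij\in E}\phi\big(\max(\sigma(i),\sigma(j))\big).$$

Let $\Phi(m)=\sum_{k=r-m+1}^r\phi(k)$. In any ranking, the later endpoints of the edges form a vertex cover, which has at least $\tau+N'$ vertices. Since $\phi$ is nonnegative and decreasing, $X(\sigma)\ge\Phi(\tau+N')$.

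Conversely, put a minimum cover of the original graph last, immediately preceded by one endpoint of each new edge. This gives

$$\min X\le\Phi(\tau+N')+\frac{dN}2\,\phi(2N')\le\Phi(\tau+N')+\frac{\gamma N}{4r}.$$

Increasing $\tau$ by at least $\gamma N$ increases $\Phi(\tau+N')$ by at least $\gamma N\phi(r-N')\ge\gamma N/(2r)$. The optimal losses in the two cases are therefore separated by computable thresholds that differ by at least $\gamma N/(16dr^2)=\Omega(1/N)$.

Since $\ell_p^*\le1$, a $(1+\varepsilon)$-approximation with a sufficiently small $\varepsilon=\Theta(1/N)$ distinguishes the two cases. Both claims follow. ∎
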